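# Orbitopes for the Polyhedral Symmetries of a Chain Precedence Knapsack: One Crossing versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Symmetric-weight Chain Precedence Knapsack problem (SCPKP), permuting the groups preserves feasibility but not value. We ask whether such polyhedral symmetries can be broken like classical ones, by keeping only the best member of each orbit. This defines an orbitope and an orbitopal fixing problem. Both depend on the integer item values and, as usual, ignore the capacity. The answer depends on how often the value sequences of two groups cross. With at most one crossing, the fixing problem on $n$ variables is solved in $O(n^3)$ operations. The orbitope then has an extended formulation of pseudo-polynomial size, but not always one of polynomial size. With two crossings, fixing is equivalent to solving mean payoff games, and extended formulations may need size $2^{\Omega(\sqrt n/\log n)}$ even for polynomially bounded values. On one family of instances, fixing gives Branch & Bound trees of quadratic size, while variable branching with all pattern inequalities needs exponentially many nodes.

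**Keywords:** Polyhedral symmetry · Orbitopal fixing · Extended formulations · Precedence constraints.

An instance of the (SCPKP) has $I$ groups of $J$ items. Item $(i,j)$ has a weight $w_j\ge0$, which is the same in all groups, and an integer value $v_{ij}$. Given a capacity $C$, the problem is

$$\max\Big\{\sum_{i,j}v_{ij}x_{ij}\ :\ \sum_{i,j}w_jx_{ij}\le C,\quad x_{i1}\ge\dots\ge x_{iJ}\ \ \forall i,\quad x\in\{0,1\}^{I\times J}\Big\}.$$

We write $n=IJ$ and $U=\max\{1,\max_{i,j}|v_{ij}|\}$.

The problem was introduced in [1] as the core of a hydroelectric scheduling problem. The permutations of the groups are called *polyhedral symmetries* there, because they preserve the constraints only. The authors of [1] point out that classical symmetry handling needs a symmetric objective. They therefore do not select representatives, and use the symmetry to separate inequalities with 0-1 coefficients, called pattern inequalities.

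Each orbit nevertheless has a natural representative, namely its most valuable member. For classical symmetries that permute the rows of a matrix, the representatives can be enforced by efficient variable fixing, and their convex hull has a compact formulation. Our question is: *for which values $v$ do these two tools survive under polyhedral symmetry?*

We answer it in terms of the crossing number $\kappa$. This is the largest number of sign changes of $j\mapsto v_{ij}-v_{i'j}$ over $i<i'$, where zero counts as positive. The case $\kappa=0$ is the classical one. For $\kappa\le1$ and $\kappa\le2$ we prove the following, where lower bounds refer to the worst case and the capacity is left out.

| | $\kappa\le1$ | $\kappa\le2$ |
|---|---|---|
| Fixing problem | $O(n^3)$ operations | equivalent to mean payoff games |
| Linear optimization over the orbitope | polynomial in $n$ and $U$; NP-hard for unrestricted $U$ | NP-hard with $U=O(n^3)$ |
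| Extension complexity of the orbitope | $O(n^7U^4)$; $2^{\Omega(n^{1/4})}$ for unrestricted $U$ | $2^{\Omega(\sqrt n/\log n)}$ with $U=O(n^3)$ |

Section 1 gives the definitions and discusses earlier work. Section 2 shows that for $\kappa\le1$ every representative has a certificate without crossing arcs. Section 3 derives the algorithm and the extended formulation from it. Section 4 proves the lower bounds and compares fixing with pattern inequalities.

## 1 Representatives under polyhedral symmetry

A binary matrix $x$ satisfying the chain constraints is determined by the *levels* $\ell_i=\sum_jx_{ij}\in\{0,\dots,J\}$ of its groups. Permuting the groups splits these matrices into $\binom{I+J}{J}$ orbits.

**Definition 1 (Representative, orbitope)** The *representative* of an orbit is its member of largest value. Ties are broken in favor of the lexicographically largest $(\ell_1,\dots,\ell_I)$. The *orbitope* $O(v)\subseteq\mathbb R^n$ is the convex hull of the representatives.

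Weight is constant on orbits, so for all $w$ and $C\ge0$ some optimal solution is a representative. Put

$$\hat v_{ij}=v_{ij}+(J+1)^{-i}.$$

The representative is the unique maximizer of $\hat v$ in its orbit. The crossing number $\kappa$ is the largest number of sign changes of a sequence $(\hat v_{ij}-\hat v_{i'j})_j$ with $i\ne i'$. These sequences have no zero term.

**Definition 2 (Fixing problem)** Given $v$ and nonempty *domains* $D_i\subseteq\{0,\dots,J\}$, decide whether some representative has $\ell_i\in D_i$ for all $i$.

At a Branch & Bound (B&B) node, the variables already fixed define domains that are intervals. The representatives in these domains are the vertices of a face of $O(v)$. *Complete fixing* fixes every variable that is constant on this face. By bisection on each level, it takes $O(I\log(J+1))$ calls to the fixing problem.

If $\kappa=0$, the groups can be renumbered so that every column of $\hat v$ decreases. An exchange argument then shows that the representatives are given by $\ell_1\ge\dots\ge\ell_I$, exactly as when all groups have the same values.

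The class $\kappa\le1$ contains all instances with $J=2$, and all instances whose values are affine in $j$. It also contains the values

$$v_{ij}=\lambda_iq_j-\mu_iw_j,\qquad\text{with } w_j>0\text{ and } q_j/w_j\text{ monotone in }j,$$

since $(v_{ij}-v_{i'j})/w_j$ is then monotone in $j$. These values model a plant with decreasing marginal efficiency that sells power at price $\lambda_i$ and values water at $\mu_i$ in period $i$.

### 1.1 Related work

**Classical orbitopes.** Orbitopes were introduced by Kaibel and Pfetsch [2], and compact extended formulations are given in [3, 4]. Orbitopal fixing takes linear time for packing and partitioning orbitopes [5] and for full orbitopes [6]. These results concern lexicographic representatives. Selecting representatives by a linear function appears in Friedman [7]. Discarding a solution because a feasibility-preserving map improves it is known as dominance breaking [8]. We know of no earlier study of $O(v)$, or of its fixing problem, for a prescribed non-symmetric objective.

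**Prices and games.** Optimal assignments are characterized by prices, a standard fact in mechanism design [9, 10]. This turns the fixing problem into a system of max-plus inequalities. Deciding whether such a system has a real solution is polynomial-time equivalent to solving mean payoff games [11, 12]. This remains true for systems of *max-atoms* $z_c\le\max(z_a,z_b)+\alpha$ with integer $\alpha$ [13]. Recent preprints report strongly polynomial algorithms for these games, with exponent 175 in the number of vertices in [14]. None of our proofs uses them.

**Tools.** Lemma 2 is a known fact on outerplanar supports, due to Raman and Ray [15]; see also [16]. We include a short proof. The rules of Section 2.2 are in the style of parsing algorithms for non-crossing dependencies [17]. The passage from a dynamic program to a linear formulation follows Martin, Rardin and Campbell [18].

### 1.2 Prices

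Let $V_i(c)=\sum_{j\le c}v_{ij}$ and $\hat V_i(c)=\sum_{j\le c}\hat v_{ij}$ for $0\le c\le J$. A *price vector* is a vector $p=(p_0,\dots,p_J)$.

**Lemma 1**

(a) *A level vector $\ell$ maximizes $v$ in its orbit if and only if, for some $p$, each $\ell_i$ maximizes $V_i(c)-p_c$. Such a $p$ works for all maximizers of the orbit. The same holds for $\hat v$ and $\hat V$.*

(b) *For a representative, the prices for $\hat v$ can be chosen so that each function $c\mapsto\hat V_i(c)-p_c$ is injective.*

*Proof.* The sum $\sum_ip_{\ell_i}$ is constant on an orbit. This gives sufficiency in (a) and the claim about all maximizers.

For necessity, draw an arc from $\ell_i$ to each $c\ne\ell_i$, of length $V_i(\ell_i)-V_i(c)$. A simple cycle describes a rotation of levels among distinct groups, and its length is the resulting loss of value. So no cycle is negative, and the difference constraints $p_{\ell_i}-p_c\le V_i(\ell_i)-V_i(c)$ have a solution.

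For $\hat v$ and a representative, all simple cycles are positive. The constraints then hold strictly on a nonempty open set, and a generic point of this set gives (b). ∎

## 2 Non-crossing certificates

In Sections 2 and 3 we assume $\kappa\le1$. Given prices $p$, write $F_i(c)=\hat V_i(c)-p_c$. A *pair* $(i,c)$ consists of a group and a level. A level $r$ *beats* this pair if $F_i(r)>F_i(c)$.

Place the levels $0,\dots,J$ in order on a circle. A representative can be certified by prices together with one arc $c\to r$ for each unused pair $(i,c)$, where $r$ beats the pair. We show that these arcs can be chosen inside one triangulation, and that they leave each level in an order independent of $p$.

### 2.1 A triangulation shared by all groups

Two sets $S,S'$ *alternate* if there are $a<b<c<d$ with $a,c\in S\setminus S'$ and $b,d\in S'\setminus S$, or the same with $S$ and $S'$ exchanged. A triangulation includes the sides of the polygon. On two points it is a single edge.

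**Lemma 2** *Let $\mathcal H$ be a family of subsets of $\{0,\dots,h\}$, no two of which alternate. Then the polygon $0,\dots,h$ has a triangulation in which every nonempty member of $\mathcal H$ induces a connected subgraph.*

*Proof.* We use induction on $h$, the case $h\le2$ being trivial. Say that $S$ *blocks* a chord if it avoids both ends and meets both sides.

It suffices to find a diagonal that no member blocks. Indeed, we can then triangulate the two smaller polygons by induction, using the traces of $\mathcal H$. A member that meets both sides contains an end of the diagonal, so it is connected in the union.

Let $T$ be a triangulation of $0,\dots,h-1$ for the sets $S\setminus\{h\}$. If the diagonal $\{0,h-1\}$ is not blocked, we are done. Otherwise choose a blocked edge $jk$ of $T$, with $j<k$ and $k-j$ smallest, and let $S$ block it. Let $jmk$ be the triangle of $T$ with $j<m<k$.

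The set $S\setminus\{h\}$ is connected in $T$, meets the open interval $(j,k)$, and avoids $j$ and $k$. Hence it lies in $(j,k)$, and so $h\in S$. Since $S$ blocks neither $jm$ nor $mk$, we also have $m\in S$.

Suppose that $S'$ blocks the diagonal $mh$. Then $S'$ is connected in $T$, so it contains an edge $j'k'$ with $j'<m<k'$. This edge crosses neither $jm$ nor $mk$, so $j'\le j$ and $k'\ge k$. The points $j'<m<k'<h$ show that $S'$ and $S$ alternate, a contradiction. Thus $mh$ is not blocked. ∎

The *list* of level $c$ is the sequence of all groups sorted by decreasing $\hat v_{i,\max(c,1)}$. In a triangulation, we order the neighbors of $c$ as they appear in $c+1,\dots,J,0,\dots,c-1$.

**Theorem 1 (Non-crossing certificates)** *Assume $\kappa\le1$, and let $p$ make every $F_i$ injective. Then there is a triangulation $T$ of the levels with the following property. The list of each level $c$ can be cut into consecutive, possibly empty blocks, one for each neighbor of $c$ in order. If group $i$ is in the block of neighbor $r$, then either $r$ beats $(i,c)$ or $c$ maximizes $F_i$.*

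*Proof.* Consider all sets $\{F_i>\alpha\}$ with $\alpha\in\mathbb R$. Two such sets of the same group are nested. For $i\ne i'$, let $S=\{F_i>\alpha\}$, $S'=\{F_{i'}>\beta\}$ and $\Delta=F_i-F_{i'}$. Then $\Delta>\alpha-\beta$ on $S\setminus S'$, and $\Delta<\alpha-\beta$ on $S'\setminus S$. An alternation would force two sign changes in the increments

$$d_j=\Delta(j)-\Delta(j-1)=\hat v_{ij}-\hat v_{i'j}.$$

So Lemma 2 gives a triangulation $T$ in which all these sets are connected.

Fix $c$. Call group $i$ *active* if $c$ does not maximize $F_i$. For such a group, let $N_i$ be the set of neighbors of $c$ that beat $(i,c)$.

*The set $N_i$ is a nonempty interval of neighbors.* It is nonempty because $\{F_i\ge F_i(c)\}$ is connected and has at least two elements. Suppose that a neighbor $r\notin N_i$ lies between two elements of $N_i$. Then the diagonal $cr$ separates these two elements. This is impossible, since the connected set $\{F_i>F_i(c)\}$ contains both of them and avoids $c$ and $r$.

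*If $N_i$ lies entirely before $N_{i'}$, then $i$ precedes $i'$ in the list of $c$.* Take $r\in N_i$ and $s\in N_{i'}$. As $r\notin N_{i'}$ and $s\notin N_i$, we have $\Delta(r)>\Delta(c)>\Delta(s)$. There are three cases.

- If $c<r<s$, some $d_j$ is positive in $(c,r]$ and some is negative in $(r,s]$.
- If $s<c<r$, some $d_j$ is positive in $(s,c]$ and some is positive in $(c,r]$.
- If $r<s<c$, some $d_j$ is negative in $(r,s]$ and some is positive in $(s,c]$.

The sequence $d$ changes sign at most once, so $d_{\max(c,1)}>0$ in each case. This proves the claim.

Assign to each active group $i'$ the last neighbor among the $\min N_i$, where $i$ ranges over the active groups listed no later than $i'$. By the claim, $\min N_i\le\max N_{i'}$ for all these $i$. The assigned neighbor thus lies between $\min N_{i'}$ and $\max N_{i'}$, so it belongs to $N_{i'}$.

Give each inactive group the neighbor of its predecessor in the list, or the first neighbor if it has no predecessor. The resulting assignment is monotone along the list and defines the blocks. ∎

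### 2.2 Derivations

For $j<k$, put $s_i(j,k)=\hat V_i(k)-\hat V_i(j)$. Then $k$ beats $(i,j)$ exactly when $p_k-p_j<s_i(j,k)$, and $j$ beats $(i,k)$ exactly when $p_k-p_j>s_i(j,k)$.

A *state* is a tuple $(j,k,a,b)$ with $0\le j<k\le J$ and $0\le a,b\le I$. It *covers* the following pairs:

- all pairs $(i,c)$ with $j<c<k$;
- the pairs $(i,j)$ of the first $a$ groups in the list of $j$;
- the pairs $(i,k)$ of the last $b$ groups in the list of $k$.

**Definition 3 (Derivation)** A derivation is a tree of applications of the rules below. Each application produces a state and an open interval, which is required to be nonempty.

* **(R1)** Produce $(j,j+1,0,0)$ with $\mathbb R$.
* **(R2)** Given $(j,k,a,b)$ with $Z$, where $a<I$, let $i$ be at position $a+1$ in the list of $j$. Produce $(j,k,a+1,b)$. Either *keep* the pair $(i,j)$, with interval $Z$, or *eliminate* it, with interval $Z\cap(-\infty,s_i(j,k))$.
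* **(R3)** Given $(j,k,a,b)$ with $Z$, where $b<I$, let $i$ be at position $I-b$ in the list of $k$. Produce $(j,k,a,b+1)$. Either keep $(i,k)$, with interval $Z$, or eliminate it, with interval $Z\cap(s_i(j,k),\infty)$.
* **(R4)** Given $(j,m,a,t)$ with $Z$ and $(m,k,I-t,b)$ with $Z'$, produce $(j,k,a,b)$ with $Z+Z'$.

A derivation is *complete* if it ends in the state $(0,J,I,I)$.

Each pair covered by the last state of a derivation is kept or eliminated exactly once.

**Property 1** *The pairs kept by a complete derivation include the pairs $(i,\ell_i)$ of some representative $\ell$. Conversely, for every representative $\ell$, some complete derivation keeps exactly the pairs $(i,\ell_i)$.*

*Proof.* Suppose that a derivation produces $(j,k,a,b)$ with $Z$, and let $\delta\in Z$. By induction, there are prices on $[j,k]$ with $p_k-p_j=\delta$ under which every eliminated pair is beaten. For (R4), translate the two price vectors so that they agree at $m$. In a complete derivation, all maximizers of all the $F_i$ are therefore kept. By Lemma 1, choosing one maximizer per group gives a representative.

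Conversely, take $p$ from Lemma 1(b), and take $T$ and the blocks from Theorem 1. For an edge $jk$ of $T$ with $j<k$, let $a_{jk}$ be the total size of the blocks of $j$ that belong to neighbors in $(j,k]$. Let $b_{jk}$ be the total size of the blocks of $k$ that belong to neighbors in $[j,k)$. These blocks form a prefix of the list of $j$ and a suffix of the list of $k$, respectively.

By induction on $k-j$, we derive $(j,k,a_{jk},b_{jk})$ with an interval containing $p_k-p_j$. If $k=j+1$, start with (R1). Otherwise let $jmk$ be the triangle with $j<m<k$. All neighbors of $m$ lie in $[j,k]$, so $b_{jm}+a_{mk}=I$, and (R4) gives $(j,k,a_{jm},b_{mk})$.

In both cases, two blocks remain: that of $k$ in the list of $j$, and that of $j$ in the list of $k$. Treat them by (R2) and (R3), keeping the pairs $(i,\ell_i)$ and eliminating the others. By Theorem 1, $p_k-p_j$ stays in the interval. The edge $\{0,J\}$ yields the required complete derivation. ∎

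## 3 Fixing and extended formulation with one crossing

A state can be produced with many different intervals. For the fixing problem, their convex hull is all that has to be stored.

**Theorem 2** *If $\kappa\le1$, the fixing problem with arbitrary domains can be solved with $O(n^3)$ arithmetic operations and comparisons, on numbers of polynomial size.*

*Proof.* Call $(i,c)$ *forbidden* if $c\notin D_i$. For a state $\sigma=(j,k,a,b)$, consider the price vectors on $[j,k]$ under which every forbidden pair covered by $\sigma$ is beaten by a level of $[j,k]$. Let $\Phi(\sigma)$ be the set of their values $p_k-p_j$.

We first show that $\Phi(\sigma)$ is an interval. The price vectors in question are closed under adding a constant. They are also closed under componentwise minimum. Indeed, suppose that $\min(p,p')$ equals $p$ at level $c$. A level that beats $(i,c)$ under $p$ still does so, because its price has not increased.

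Now take two such vectors with $p_j=p'_j=0$ and $p_k<\delta<p'_k$. The vector $\min(p+(\delta-p_k)\mathbf 1,\,p')$ equals $0$ at $j$ and $\delta$ at $k$. Hence $\delta\in\Phi(\sigma)$.

The algorithm computes an open, possibly empty interval $\Psi(\sigma)$ for each state, in order of increasing $k-j$ and then increasing $a+b$. It applies every rule producing $\sigma$ to the stored intervals of the premises, never keeping a forbidden pair. It then stores the convex hull of the union of the results.

By induction $\Psi(\sigma)\subseteq\Phi(\sigma)$, since each result lies in $\Phi(\sigma)$ and this set is an interval. Also by induction, $\Psi(\sigma)$ contains the interval of every derivation of $\sigma$ that keeps no forbidden pair.

If a representative lies in the domains, Property 1 gives $\Psi(0,J,I,I)\ne\emptyset$. Conversely, if this interval is nonempty, then under some prices every forbidden pair is beaten. The maximizers of the $F_i$ then give a representative in the domains.

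There are $O(J^3I^3)$ applications of (R4) and $O(J^2I^2)$ applications of the other rules. Every finite endpoint stored for $(j,k,a,b)$ has the form

$$\sum_{r=j+1}^{k}\hat v_{i_r r}\quad\text{for some groups } i_{j+1},\dots,i_k,\tag{1}$$

so it has polynomial size. ∎

The *extension complexity* of a polytope is the smallest number of inequalities in a linear system whose solution set projects onto it.

**Theorem 3** *If $\kappa\le1$, then $O(v)$ has an extended formulation of size $O(n^7U^4)$, which can be built in time polynomial in $n$ and $U$. In particular, linear optimization over $O(v)$ takes pseudo-polynomial time.*

*Proof.* The finite endpoints in a derivation also have the form (1). Define the *signature* of such a sum by three data: the integer $\sum_rv_{i_rr}$, the index $\min_ri_r$, and whether all the $i_r$ are equal. Infinite endpoints have their own signatures. There are $O(nU)$ signatures. In (R4), the signature of a sum is determined by those of its two terms.

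The signature also determines how (1) compares with $s_i(j,k)$. Both fractional parts lie in $(0,1)$, so the integer parts decide unless they are equal. In that case we compare $\sum_r(J+1)^{-i_r}$ with $(k-j)(J+1)^{-i}$. The former is larger if $\min_ri_r<i$, equal if all $i_r=i$, and smaller otherwise.

These are the only comparisons needed to apply (R2) and (R3) to a nonempty interval and to test whether the result is nonempty. Rule (R4) always preserves nonemptiness. Hence derivations can be carried out on *labels*, each consisting of a state and two signatures. The number of rule applications on labels is $O(n^3(nU)^4)$.

Introduce a variable $f_e\ge0$ for each such application $e$. Call a label *final* if its state is $(0,J,I,I)$. We impose two kinds of equations:

- the applications producing final labels have total value $1$;
- for every other label, the applications producing it and those using it as a premise have the same total value.

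The vector counting the applications in a complete derivation satisfies this system. Conversely, let $f$ be a solution. Build a random complete derivation from its root. Choose the last application with probabilities $f_e$, and produce each required premise by an application chosen with probability proportional to $f_e$. The rules are acyclic, and induction from the root shows that $e$ is used $f_e$ times in expectation. So $f$ is a convex combination of complete derivations.

Let $y_{ic}$ be the sum of $f_e$ over the applications that keep $(i,c)$. By Property 1, every complete derivation keeps at least $I$ pairs. Those that keep exactly $I$ pairs give exactly the representatives. Adding the equations

$$\sum_{i,c}y_{ic}=I,\qquad x_{ij}=\sum_{c\ge j}y_{ic}$$

thus yields a system that projects onto $O(v)$. ∎

## 4 Lower bounds

The reductions below use two consequences of Lemma 1(a) for the unperturbed values $v$. First, every representative has prices. Second, if for some prices all maximizers of $V_i(c)-p_c$ lie in $D_i$ for every $i$, then some representative lies in the domains. For the second fact, choose one maximizer per group and take the representative of the resulting orbit.

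Our constructions use negative values. Adding a constant to all values changes neither $\kappa$ nor $O(v)$, so this is not essential.

### 4.1 One crossing and large values

The dependence on $U$ in Theorem 3 cannot be removed.

**Theorem 4** *Every 0-1 knapsack polytope with $J$ items is affinely isomorphic to a face of an orbitope $O(v)$ with $I=2J+1$ and values affine in $j$. Consequently, for $\kappa\le1$ and unrestricted $U$, linear optimization over $O(v)$ is NP-hard, and the extension complexity can be $2^{\Omega(n^{1/4})}$.*

*Proof.* Let the knapsack constraint be $\sum_ja_jy_j\le B$, with positive integer data. Put $K=4J$ and $M=K\max_ja_j+J(4B+2)+2$.

For each $j$, create two groups whose item $r$ has value $\theta+M(j-r)$. The first has $\theta=0$ and domain $\{j-1\}$. The second has $\theta=Ka_j$ and domain $\{j-1,j\}$. Set $y_j=1$ if the second group is at level $j-1$, and $y_j=0$ otherwise. A last group has values $4B+2+M(2r-J-1)$ and domain $\{J\}$. Its cumulative values are $V(c)=(4B+2)c-Mc(J-c)$.

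Take a representative in these domains, with prices $p$, and put $\pi_j=p_j-p_{j-1}$. The two groups of index $j$ give $\pi_j\ge Ka_jy_j$. The last group gives $\sum_j\pi_j\le KB+2J$. Hence $\sum_ja_jy_j\le B+\frac12$, so $y$ is feasible.

Conversely, given a feasible $y$, put $p_0=0$ and $\pi_j=Ka_jy_j+1$. In both groups of index $j$, item $r$ is worth more than $\pi_r$ for $r<j$, and less for $r>j$. Comparing $\theta$ with $\pi_j$ shows that the intended level is the unique maximizer. For the last group, $V(c)-p_c\le0$ for $c<J$, while $V(J)-p_J\ge J$. So $y$ corresponds to a representative.

The domains therefore define the required face. A face defined by fixing variables can be enforced by linear penalties, which gives NP-hardness. Finally, some knapsack polytopes with $J$ items have extension complexity $2^{\Omega(\sqrt J)}$ [19], and here $n=J(2J+1)$. ∎

### 4.2 Two crossings

With two crossings, a group can compare two distant levels while ignoring all the others. The construction uses the polynomials that define faces of cyclic polytopes. In this subsection we write $z=-p$.

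Let $D=\{d,d'\}$ be a set of levels with $d'\in\{d,d+1\}$, and let $c\notin D$ be a level. The polynomial $\rho(j)=(j-d)(j-d')$ vanishes on $D$, and lies between $1$ and $J^2$ on the other levels. Let $\alpha$ be an integer multiple of $\rho(c)$, and let $M\ge|\alpha|$ be an integer. The group $G(D,c,\alpha)$ has item values $Q(j)-Q(j-1)$, where

$$Q(j)=-\rho(j)\Big(\frac{\alpha}{\rho(c)}+M(j-c)^2\Big).$$

Its cumulative values equal $Q$ up to a constant. We have $Q=0$ on $D$, $Q(c)=-\alpha$, and $Q\le|\alpha|-M$ on the other levels. This has two consequences.

* **(G1)** If $Q+z$ has a maximizer in $D$, then $z_c\le\max_Dz+\alpha$. If $c$ is a maximizer, then $z_c\ge\max_Dz+\alpha$.
* **(G2)** If $M>|\alpha|+\max z-\min z$, then all maximizers of $Q+z$ lie in $D\cup\{c\}$.

All groups of an instance will share the same $M$, so their polynomials $Q$ have the same quartic term. The difference of two rows of $\hat v$ is then a polynomial of degree at most two in $j$. Hence $\kappa\le2$.

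**Theorem 5** *The stable set polytope of a graph with $N$ vertices and $m$ edges is affinely isomorphic to a face of an orbitope $O(v)$ with $I=N+2m$, $J=2N$, $\kappa\le2$ and $U=O(n^3)$. Consequently, for $\kappa\le2$ and $U=O(n^3)$, linear optimization over $O(v)$ is NP-hard, and the extension complexity can be $2^{\Omega(\sqrt n/\log n)}$.*

*Proof.* Put $M=16J^2$. For each vertex $u\in\{1,\dots,N\}$, create the group $G(\{2u-1\},2u,7J^2)$ with domain $\{2u-1,2u\}$. Set $y_u=1$ if it is at level $2u$, and $y_u=0$ otherwise. For each ordered pair $(u,u')$ of adjacent vertices, create $G(\{2u'-1\},2u,\alpha)$ with domain $\{2u'-1\}$. Here $\alpha$ is a multiple of $\rho(2u)$ in $[5J^2,6J^2]$.

Take a representative in the domains, with its prices. For an edge $uu'$, applying (G1) to its two groups gives

$$(z_{2u}-z_{2u-1})+(z_{2u'}-z_{2u'-1})\le12J^2.$$

If $y_u=y_{u'}=1$, then (G1) for the two vertex groups makes the left side at least $14J^2$. So $y$ is a stable set.

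Conversely, given a stable set $y$, put $z_0=0$ and $z_{2u}=-z_{2u-1}=4J^2y_u$. Then (G2) applies to all groups. The group of vertex $u$ compares $8J^2y_u$ with $7J^2$. For the group of $(u,u')$, we have $z_{2u}-z_{2u'-1}\le4J^2<\alpha$. So each group has the intended level as its unique maximizer, and $y$ corresponds to a representative.

The values are $O(J^6)$ in absolute value and $n\ge J^2/2$, so $U=O(n^3)$. NP-hardness follows from that of the stable set problem. By [20], there are bounded-degree graphs whose stable set polytopes have extension complexity $2^{\Omega(N/\log N)}$. For these graphs, $n=\Theta(N^2)$. ∎

**Theorem 6** *The fixing problem is polynomial-time equivalent to solving mean payoff games. This remains true when $\kappa\le2$ and all domains are intervals.*

*Proof.* By Lemma 1, the fixing problem asks for a real solution of the max-plus system

$$\hat V_i(c)+z_c\le\max_{d\in D_i}\big(\hat V_i(d)+z_d\big)\qquad\forall i,c.$$

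It therefore reduces to a mean payoff game [11, 12].

For the converse, take a system of max-atoms [13] and use its variables as levels. For each atom $z_c\le\max(z_a,z_b)+\alpha$, add two new consecutive levels $d,d+1$, and replace the atom by

$$z_d\le z_a,\qquad z_{d+1}\le z_b,\qquad z_c\le\max(z_d,z_{d+1})+\alpha.$$

This preserves solvability. Every constraint now reads $z_c\le\max_Dz+\alpha$, where $D$ is an interval of one or two levels and $c\notin D$.

Let $A$ be the largest $|\alpha|$, and let $K=(J+1)^3$. For each constraint, create $G(D,c,\alpha')$ with domain $D$, where $\alpha'$ is a multiple of $\rho(c)$ in $(K\alpha,K\alpha+J^2]$. Take $M=KA(J+1)+J^2+1$.

Suppose that the system is solvable. Choosing a maximizing argument in each constraint gives a solvable system of difference constraints. Shortest paths then give a solution $z$ with $\max z-\min z\le JA$. The vector $Kz$ satisfies $Kz_c<\max_DKz+\alpha'$ for every constraint. By (G1) and (G2), all maximizers lie in the domains, so some representative does too.

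Conversely, take a representative in the domains, with its prices. A group at level $d\in D$ gives $z_c\le z_d+\alpha'$. On every simple cycle of these difference constraints,

$$0\le\sum\alpha'\le K\sum\alpha+(J+1)J^2.$$

The integer $\sum\alpha$ is thus nonnegative. So the constraints $z_c\le z_d+\alpha$ have a solution, which also solves the original system. ∎

### 4.3 Comparison with pattern inequalities

We consider B&B that branches on a fractional variable $x_{ij}$ and prunes by infeasibility, integrality or the LP bound. Of the pattern inequalities of [1], we only use that they are valid for the whole instance and have 0-1 coefficients. The example in part (b) adapts the parity argument of Jeroslow [21].

**Theorem 7**

(a) *With complete fixing at every node, B&B solves the (SCPKP) with at most $\binom{I+J}{J}$ leaves, whichever variables it branches on.*

(b) *Let $I\ge20$ be a multiple of $4$, and let $J=2$, $w=(2,4)$ and $C=3I+1$. Let $v_{ij}=Kw_j+u_{ij}$, where $u$ is any integer matrix and the integer $K$ is large enough in terms of $I$ and $u$. Then B&B on the LP relaxation with all pattern inequalities, without fixing, has at least $2^{I/4}$ leaves.*

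The instances in (b) have $\kappa\le1$, so Theorem 2 applies and (a) gives $O(I^2)$ leaves. If the rows of $u$ are distinct, no nontrivial permutation of the groups preserves the objective.

*Proof.* (a) Fixing removes no representative, so an optimal solution is retained. After complete fixing, both values of a free variable occur in representatives of the node. Hence every leaf contains a representative, and different leaves contain different ones.

(b) Consider fixings that are compatible with the chain constraints and touch at most $I/4$ groups. Give these groups levels that respect the fixings. Let $Y$ be the set of completions of total weight exactly $3I$.

The untouched groups must supply a weight $2R$, for an integer $R$ with $3I/4\le R\le3I/2$. One completion puts $3+(R\bmod3)$ of them at level 1 and $\lfloor R/3\rfloor-1\ge1$ of them at level 2. This uses at most $I/2+4<3I/4$ groups, so some untouched group stays at level 0.

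Let $\bar x$ be the barycenter of $Y$. A pattern inequality that is tight at $\bar x$ is tight on all of $Y$. Exchanging the levels of two untouched groups shows that its coefficients are the same, say $(\alpha,\beta)$, on all untouched groups. Replacing levels $(1,1,1)$ by $(2,0,0)$ gives $3\alpha=\alpha+\beta$. Since $\alpha,\beta\in\{0,1\}$, both are zero.

For an untouched group $i$ we have $\bar x_{i1}<1$. We can thus increase $\bar x_{i1}$ slightly without violating any constraint of the node or any pattern inequality. The resulting point has weight more than $3I$, whereas every feasible integer point has weight at most $3I$.

There are finitely many sets of fixings. So for large $K$, the LP value under each of them exceeds the integer optimum, and the corresponding node must be branched on. Branching on a fractional variable leaves both children compatible with the chain constraints. The tree is therefore complete down to depth $I/4$. ∎

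For fixed $J$, the (SCPKP) can also be solved in polynomial time by enumerating the orbits. Theorem 7 only compares the two uses of symmetry within variable branching.

## 5 Perspectives

Polyhedral symmetries of the (SCPKP) can be broken by selecting representatives. With one crossing, fixing has a cubic test and the orbitope has a pseudo-polynomial formulation. With two crossings, such a formulation does not exist in general, and fixing is as general as mean payoff games.

We have run no experiments, and the bounds of Theorems 2 and 3 may be far from optimal. An incremental version of the fixing algorithm would help its use in a solver. A description of $O(v)$ in the original variables remains open, even for $J=2$. Finally, Sections 2 and 3 never use the capacity constraint. They therefore apply to any linear objective with $\kappa\le1$ over chains of equal length, provided that the remaining constraints are invariant under permutations of the groups.
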